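# On the global solution of probabilistic capacity problems: an approximation scheme for log-concave distributions

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Maximizing the bookable capacities of a gas network leads to a nonconvex probabilistic constraint. We give a polynomial-time approximation scheme for a general class of such problems. The constraint function is assumed to be concave and Lipschitz in the decision. In the log-concave random vector it need only be 1-Lipschitz, for some norm in which this vector has median length at most one. Fix a probability level $p\in[1/2,1)$ and a tolerance $\varepsilon$. A randomized oracle algorithm then finds a decision that reaches the global optimal value up to a prescribed error and satisfies the $\varepsilon$-relaxed inequality with probability $p$. The degree of the running time is exponential in a power of $1/\varepsilon$, and we prove that exponential growth is unavoidable in the oracle model. For single-entry gas trees with log-concave demand, the scheme attains at least the optimal capacity after any fixed relaxation of the pressure bounds. A fully polynomial scheme for this problem is impossible unless NP ⊆ BPP. The analysis uses the recent proof of the Kannan–Lovász–Simonovits conjecture.

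**KEYWORDS** Probabilistic constraints; stationary gas networks; global optimization; approximation schemes; log-concave measures

**MATHEMATICS SUBJECT CLASSIFICATION** 90C15; 90C26; 90B15; 68W25

## 1. Introduction

The operator of a gas network has to decide how much additional capacity can be sold at the exits. The loads of present customers are random, whereas new customers may nominate anything within their bookings. Building on [2,3], Heitsch [1] formulated this task as an optimization problem with a probabilistic/robust constraint. For trees with one entry he reduced the constraint to a finite random inequality system, proved differentiability of the probability function, and applied a projected gradient method. He also pointed out that the model is nonconvex, so that only local solutions can be expected. Related work treats entry capacities [4] and transient flow [5], and the deterministic problem with several entries is NP-hard [6]. What the operator is obliged to offer, however, is the maximal capacity, and we know of no published polynomial-time guarantee for this quantity in the model of [1].

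The obstacle is typical of probabilistic programming. The inequalities of [1] are concave in the decision, but neither concave nor convex in the demand. Prékopa's theorem [7] requires joint quasi-concavity, and eventual convexity [8] requires special structure and a sufficiently high probability level. Convex inner approximations [9] are conservative, and difference-of-convex methods [10] are local. Sample approximation [11] leads to a scenario selection problem that is NP-hard in general [12]. Approximation schemes such as [13,14] concern a single linear inequality with independent coefficients.

The present paper shows that log-concavity of the distribution is enough to overcome this obstacle, once a tolerance in the random inequality is accepted. Let the constraint be concave and Lipschitz in the decision, and Lipschitz in an $m$-dimensional log-concave vector with respect to an arbitrary norm. The tolerance $\varepsilon$ is measured relative to the latter Lipschitz constant times the median norm of the vector. For fixed $p\in[1/2,1)$ and $\varepsilon$, we obtain a randomized oracle algorithm that solves the problem globally, up to this tolerance, in polynomial time (Theorem 5.1). The dependence on $m$ is
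$$m^{\exp(O(\varepsilon^{-15}))},$$
and every oracle algorithm needs $m^{\exp(\Omega(1/\varepsilon))}$ evaluations in the worst case (Theorem 6.1). The algorithm sees the distribution only through samples.

For the capacity problem on single-entry trees this covers every nonnegative log-concave demand, including the truncated Gaussian distributions of [1] with arbitrary correlations (Corollary 5.2). Without a tolerance, the capacity problem is NP-hard (Theorem 6.2). These are complexity results; the constants are far too large for numerical use.

The scheme divides the scenario space into a bounded number of polyhedra and solves one convex program for each union of them. This works if the constraint function at the optimal decision is nearly constant on most polyhedra. Approximations of bounded complexity were obtained by Austin [15] for $\ell_\infty$-Lipschitz functions on product spaces, and by De, Nadimpalli, O'Donnell and Servedio [16] for Gaussian suprema. Our partition theorem belongs to this line of ideas. Optimization adds the requirement that the partition be found without knowing the function, because the optimal decision is unknown. The main external tool is the Kannan–Lovász–Simonovits (KLS) inequality, proved in the recent preprint [17] by means of a criterion of Song and Zhang; see also [18].

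Section 2 introduces the general problem, and Section 3 places capacity maximization within it. Random partitions are constructed in Section 4. Section 5 contains the approximation scheme and Section 6 the lower bounds.

## 2. Probabilistic programs with log-concave data

Throughout, $|\cdot|$ is the Euclidean norm, $\|\cdot\|_{HS}$ is the Hilbert–Schmidt norm, and $a_\pm=\max\{\pm a,0\}$. The letter $C$ denotes universal constants that may change from line to line. We consider
$$\text{maximize } c^Tx\quad\text{subject to}\quad x\in X,\quad \mathbb P\big(g(x,\xi)\ge0\big)\ge p, \tag{1}$$
where $p\in[1/2,1)$, and put $\alpha:=1-p$. Finite and infinite inequality systems are included by letting $g$ be their infimum. We make two assumptions.

**(A1)** A number $\Lambda\ge2$ is given. The set $X\subset\mathbb R^n$ is compact and convex, lies in $\{|x|\le\Lambda\}$, and contains a ball of radius $1/\Lambda$. Moreover, $|c|\le\Lambda$, and every $g(\cdot,z)$ is concave and $\Lambda$-Lipschitz on $X$.

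**(A2)** The vector $\xi\in\mathbb R^m$ has a log-concave, possibly degenerate, distribution. For some norm $\|\cdot\|$,
$$\mathbb P(\|\xi\|\le1)\ge\tfrac12,\qquad |g(x,z)-g(x,z')|\le\|z-z'\|\quad(x\in X,\ z,z'\in\mathbb R^m).$$

The two constants $1$ in (A2) only fix the units. We suppose that (1) is feasible. Its probability function is upper semicontinuous, so the optimal value $v^*$ is attained.

**Definition 2.1:** For $\varepsilon\in(0,1)$, an *$\varepsilon$-solution* of (1) is a point $x\in X$ with
$$\mathbb P\big(g(x,\xi)\ge-\varepsilon\big)\ge p,\qquad c^Tx\ge v^*-1/\Lambda .$$

The probability level is not relaxed. Running times will be polynomial in $\log\Lambda$, so the objective error can be made exponentially small.

We count real arithmetic operations, square roots, draws of Gaussian random numbers, and oracle calls. The oracles provide an independent sample of $\xi$, separation from $X$, the value and a supergradient of $g(\cdot,z)$, and the value and a subgradient of $\|\cdot\|$.

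Log-concavity is preserved by affine maps and by conditioning on convex sets [7]. A distribution is *isotropic* if it has mean zero and covariance $I$. We use the following results.

**(F1)** (KLS inequality [17, Theorem 1.1].) There is a universal $\kappa\ge1$ with the following property. If $\mu$ has a log-concave density and covariance $A$, then every $C^1$ function $F\in L^2(\mu)$ satisfies
$$\operatorname{Var}_\mu F\le\kappa\int\nabla F^TA\nabla F\,d\mu .$$

**(F2)** If $\zeta\in\mathbb R^m$ is isotropic and log-concave and $G$ is standard Gaussian, then $\mathbb E\|G\|\le C\sqrt{\log 2m}\;\mathbb E\|\zeta\|$ for every norm. This is the comparison theorem of [19], in which the KLS constant appears as an additional factor, combined with (F1).

**(F3)** If $\xi$ is log-concave and $R\ge1$, then $\mathbb P(\|\xi\|>R)\le\mathbb P(\|\xi\|>1)^{(R+1)/2}$ [20,21].

**(F4)** A log-concave density on $\mathbb R$ with variance one is bounded by one [22].

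## 3. The capacity problem

We recall the model of [1]. The network is a tree with entry $0$ and exits $1,\dots,m$. Node $k$ has pressure bounds $0\le p_k^{\min}\le p_k^{\max}$, and pipe $e$ has roughness coefficient $\phi_e>0$. Let $\Pi(k)$ be the path from $0$ to $k$, and let $q_e(z)$ be the sum of the loads $z_t$ downstream of $e$. For $k\ne l$ put
$$a_{kl}(z)=(p_k^{\max})^2+\sum_{e\in\Pi(k)\setminus\Pi(l)}\phi_eq_e(z)^2,\qquad b_{kl}(z)=(p_l^{\min})^2+\sum_{e\in\Pi(l)\setminus\Pi(k)}\phi_eq_e(z)^2 .$$
Let $x,z\ge0$. By [1, (13)], all loads $z+y$ with $y\in[0,x]$ are technically feasible if and only if $a_{kl}(z)\ge b_{kl}(z+x)$ for all $k\ne l$. For a random demand $\xi\ge0$ define
$$\varphi_\varepsilon(x):=\mathbb P\Big(a_{kl}(\xi)-b_{kl}(\xi+x)\ge-\varepsilon\,(p_0^{\max})^2\ \ \forall k\ne l\Big).$$
Thus $\varphi_\varepsilon$ is the reliability of the capacity extension $x$ when each squared upper pressure bound is raised by $\varepsilon(p_0^{\max})^2$. Given weights $c\ge0$, $c\ne0$, the capacity problem reads
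$$\text{maximize } c^Tx\quad\text{subject to}\quad x\ge0,\quad\varphi_0(x)\ge p. \tag{2}$$

Choose units such that $p_0^{\max}=1$, $\max_e\phi_e=1$ and $\sum_kc_k=1$. Define
$$\|z\|:=\max_k\Big(\sum_{e\in\Pi(k)}\phi_eq_e(z)^2\Big)^{1/2},\qquad X:=\{x\ge0\mid\|x\|\le1\},$$
$$g(x,z):=\tfrac12\min_{k\ne l}\Big(\sqrt{a_{kl}(z)}-\sqrt{b_{kl}(z+x)}\Big).$$

**Lemma 3.1:** *Let $\xi\ge0$ be log-concave and let (2) be feasible. Then (2) is an instance of (1) satisfying (A1) and (A2), with $\Lambda$ polynomial in $m$ and $1/\min_e\phi_e$. Moreover, $|g(x,z)-g(x',z)|\le\frac12\|x-x'\|$, and for $\varepsilon\in(0,1)$,*
$$\varphi_\varepsilon(x)\ge\mathbb P\big(g(x,\xi)\ge-\varepsilon/8\big). \tag{3}$$

**Proof:** Each load is a signed sum of at most $m$ flows. Hence $\|\cdot\|$ is a norm, and
$$m^{-3/2}(\min_e\phi_e)^{1/2}|z|\le\|z\|\le m|z|.$$
The functions $\sqrt{a_{kl}}$ and $\sqrt{b_{kl}}$ are Euclidean norms of affine maps. They are convex and 1-Lipschitz for $\|\cdot\|$. This gives (A1) and both Lipschitz estimates.

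For $x,z\ge0$, the inequalities with $k=0$ imply $\|z+x\|\le1$, and therefore $\|z\|\le1$ and $\|x\|\le1$. Thus all feasible points of (2) lie in $X$, and feasibility gives $\mathbb P(\|\xi\|\le1)\ge p\ge1/2$.

Finally, let $g(x,z)\ge-\varepsilon/8$. For $l\ne0$ we have $\sqrt{b_{kl}}\le\sqrt{b_{0l}}\le1+\varepsilon/4$, and also $b_{k0}\le1$. Whenever $b_{kl}>a_{kl}$, it follows that $b_{kl}-a_{kl}\le2\sqrt{b_{kl}}\cdot\varepsilon/4\le\varepsilon$. ■

## 4. Random partitions of the scenario space

In this section $\mu$ has a log-concave density on $\mathbb R^m$ and covariance $A$, and its support has $\|\cdot\|$-diameter at most one. Lipschitz conditions refer to $\|\cdot\|$. We write $B$ for the unit ball, $\|\cdot\|_*$ for the dual norm and $B^*$ for the dual ball.

For a convex set $Q$ of positive measure, let $\mu_Q$ be the conditional distribution and $A_Q$ its covariance. The diameter assumption implies
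$$w^TA_Qw\le1\qquad(w\in B^*). \tag{4}$$

### 4.1. Gradients of smoothed functions

We start with a standard consequence of log-concavity and a functional form of it.

**Lemma 4.1:** *If $Z$ is closed and $t\in(0,1)$, then*
$$\mu(Z+tB)\ge\mu(Z)^{1-t}. \tag{5}$$
*If $u\ge0$ is a $C^1$ function, $\bar u=\int u\,d\mu$ and $\theta>1$, then*
$$\int(u-\theta\bar u)_+\,d\mu\le\frac1{\log\theta}\int\|\nabla u\|_*\,d\mu . \tag{6}$$

**Proof:** Let $\Xi$ be the support of $\mu$. The inclusion $(1-t)(Z\cap\Xi)+t\Xi\subset Z+tB$ gives (5).

Put $u_t(z)=\max_{v\in tB}u(z+v)$ and $h(s)=\mu(u\ge s)$. For $s>\theta\bar u$ we have $h(s)\le1/\theta$, so (5) yields
$$\mu(u_t\ge s)\ge h(s)(1+t\log\theta).$$
For all other $s$ we have $\mu(u_t\ge s)\ge h(s)$. Integration over $s$ gives
$$\int(u_t-u)\,d\mu\ge t\log\theta\int(u-\theta\bar u)_+\,d\mu .$$
As $t\downarrow0$, the quotient $(u_t-u)/t$ converges to $\|\nabla u\|_*$ uniformly on $\Xi$. ■

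Next we need a smoothing kernel supported in $B$ whose Fisher information does not depend on the dimension. A bound of this kind appears in [23]. We give a direct proof, starting from the construction of Stein kernels in [24].

**Lemma 4.2:** *Let $\mu$ be isotropic. There are a universal constant $J$ and a smooth probability density $\rho$, with mean zero and support in $B$, such that*
$$\int_{\{\rho>0\}}\frac{\langle\nabla\rho,e\rangle^2}{\rho}\le J|e|^2\qquad(e\in\mathbb R^m). \tag{7}$$

**Proof:** Let $\zeta\sim\mu$. Since $\mu$ is centred, $\|\zeta\|\le1$. By (F1), the functional $\nabla h\mapsto\mathbb E[\langle e,\zeta\rangle h(\zeta)]$ has norm at most $\sqrt\kappa|e|$ on the gradients of $C^1$ functions in $L^2(\mu;\mathbb R^m)$. The Riesz theorem gives a matrix field $\tau$ with
$$\mathbb E\langle\tau(\zeta)e,\nabla h(\zeta)\rangle=\mathbb E[\langle e,\zeta\rangle h(\zeta)],\qquad\mathbb E|\tau(\zeta)e|^2\le\kappa|e|^2. \tag{8}$$
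Taking $h$ linear shows that $\mathbb E\tau(\zeta)=I$.

Let $k=\lceil16\kappa\rceil$, and take independent copies $\zeta_{ji}$ of $\zeta$ for $j\ge1$ and $1\le i\le k$. Define
$$\bar\zeta_j=\frac1k\sum_i\zeta_{ji},\qquad T_j=\frac1k\sum_i\tau(\zeta_{ji}),\qquad Y_0=\sum_j2^{-j}\bar\zeta_j\in B.$$
Put $e_1=e$ and $e_{j+1}=(I-T_j)e_j$. The vector $e_j$ depends only on the blocks preceding $j$. Hence $\mathbb E|e_j|^2\le16^{1-j}|e|^2$, and $e=\sum_jT_je_j$ in $L^2$.

Apply (8) in each variable $\zeta_{ji}$, with the others fixed, and average over $i$. This gives
$$\mathbb E\langle T_je_j,\nabla h(Y_0)\rangle=2^jk\,\mathbb E\big[\langle e_j,\bar\zeta_j\rangle h(Y_0)\big].$$
Summing over $j$, we obtain
$$\mathbb E\langle e,\nabla h(Y_0)\rangle=\mathbb E[S_eh(Y_0)],\qquad S_e:=\sum_j2^jk\langle e_j,\bar\zeta_j\rangle .$$
The summands of $S_e$ are martingale differences. Therefore
$$\mathbb ES_e^2=k\sum_j4^j\,\mathbb E|e_j|^2\le\tfrac{16}3k|e|^2.$$

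Let $Y_1$ be independent of all these variables, with a smooth symmetric density supported in $B$. Let $\rho$ be the density of $Y=(Y_0+Y_1)/2$. Integration by parts identifies $-\langle\nabla\rho,e\rangle/\rho$, evaluated at $Y$, with $2\,\mathbb E[S_e\mid Y]$. Thus (7) holds with $J=64k/3$. ■

Since $\nabla\rho=0$ wherever $\rho=0$, the Cauchy–Schwarz inequality and (7) give
$$\Big|\int h\,\nabla\rho\Big|^2\le J\int h^2\rho,\qquad\int|L\nabla\rho|\le\sqrt J\,\|L\|_{HS} \tag{9}$$
for every continuous function $h$ and every matrix $L$.

The following lemma says that the gradient of a smoothed Lipschitz function essentially takes boundedly many values.

**Lemma 4.3:** *For every $\delta\in(0,1/2)$ there is an integer $N\le\exp(C\delta^{-7})$, depending only on $\delta$, with the following property. For each 1-Lipschitz $f$ there are a smooth 1-Lipschitz $F$ with $|F-f|\le\delta$, and $w_1,\dots,w_N\in B^*$, such that*
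$$\mu\Big\{z\ \Big|\ \min_j|A^{1/2}(\nabla F(z)-w_j)|>\delta\Big\}\le\delta^2. \tag{10}$$

**Proof:** The statement is affinely invariant, so let $\mu$ be isotropic. By (4), $|w|\le1$ on $B^*$.

*1) Smoothing.* Put $F(z)=\int f(z+\delta y)\rho(y)\,dy$ and $W=\nabla F$. Then $|F-f|\le\delta$ and $W(z)\in B^*$. Since
$$W(z)=-\delta^{-1}\int f(z+\delta y)\nabla\rho(y)\,dy,$$
the first inequality in (9) gives $|W(z)-W(z')|\le\sqrt J\delta^{-1}\|z-z'\|$. By duality, the Jacobian satisfies
$$\|DW(z)^Tv\|_*\le\sqrt J\,\delta^{-1}|v|. \tag{11}$$

*2) Soft thresholding.* Let $\lambda=\delta^2/8$ and $\Psi(v)=v-P_{\lambda B}(v)$, where $P_{\lambda B}$ is the Euclidean projection onto $\lambda B$. Put
$$U(w)=\int\Psi(w+\lambda y)\rho(y)\,dy.$$
This map is smooth, and $\|U(w)-w\|\le\lambda$ because $\rho$ is centred. For $w\in B^*$ and $y\in B$ we have $|\Psi(w+\lambda y)|\le|w|\le1$. Apply (9) to each row of $DU(w)=-\lambda^{-1}\int\Psi(w+\lambda y)\nabla\rho(y)^Tdy$ and sum. This gives
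$$\|DU(w)\|_{HS}\le\sqrt J/\lambda\qquad(w\in B^*). \tag{12}$$

*3) Covering.* Let $V=U\circ W$ and define
$$u_y(z)=\lambda^{-m}\rho\big((y-V(z))/\lambda\big),\qquad\bar u_y=\int u_y\,d\mu .$$
For fixed $z$, the function $y\mapsto u_y(z)$ is a probability density supported in $V(z)+\lambda B$. By the chain rule, (11), (9) and (12),
$$\int\|\nabla u_y(z)\|_*\,dy\le\frac{\sqrt J}{\delta\lambda}\int\big|DU(W(z))^T\nabla\rho\big|\le\frac{J^{3/2}}{\delta\lambda^2}=:I_0 .$$
Put $\theta=\exp(4I_0/\delta^2)$ and $r(z)=\int(u_y(z)-\theta\bar u_y)_+\,dy$. Integrating (6) over $y$ gives $\int r\,d\mu\le\delta^2/4$. Hence $r\le1/2$ outside a set of measure $\delta^2/2$.

If $r(z)\le1/2$, then
$$\tfrac12\le\int\min\{u_y(z),\theta\bar u_y\}\,dy\le\theta\int_{V(z)+\lambda B}\bar u_y\,dy\le\theta\,\mu\{z'\mid\|V(z')-V(z)\|\le2\lambda\}.$$
Every $z'$ in the last set satisfies $\|W(z')-W(z)\|\le4\lambda$. Consequently,
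$$|W(z')-W(z)|^2\le\|W(z')-W(z)\|\,\|W(z')-W(z)\|_*\le8\lambda=\delta^2 .$$

Now draw $N=\lceil2\theta\log(2/\delta^2)\rceil$ independent points $z_j\sim\mu$ and set $w_j=W(z_j)$. The expectation of the left-hand side of (10) is at most $\delta^2/2+e^{-N/(2\theta)}\le\delta^2$. Thus some choice satisfies (10). The bound on $N$ follows from $I_0\le C\delta^{-5}$. ■

### 4.2. Construction of the partition

The vectors $w_j$ depend on $f$, but each can be guessed with inverse polynomial probability. The proof uses the Gaussian shift argument familiar from the dual Sudakov inequality [25].

Suppose that $I/4\preceq A\preceq I$. By (F2),
$$\mathbb E\|G\|\le2\,\mathbb E\|A^{1/2}G\|\le\ell/2,\qquad\ell:=C\sqrt{\log2m},$$
for a suitable constant $C$. Put $s=8\ell/\delta^2$.

**Lemma 4.4:** *Let $I/4\preceq A\preceq I$, and let $\hat w\in B^*$ minimize $|\cdot-\,G/s|^2$ over $B^*$ up to an error $\delta^2/2$. For every fixed $w\in B^*$,*
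$$\mathbb P(|\hat w-w|\le\delta)\ge(2m)^{-C/\delta^4}.$$

**Proof:** By (4), $|w|\le2$. Symmetry of $B$ and Jensen's inequality give
$$\mathbb P(\|G-sw\|\le\ell)\ge e^{-s^2|w|^2/2}\,\mathbb P(\|G\|\le\ell)\ge\tfrac12e^{-2s^2}.$$
On this event, $v=G/s$ satisfies $\|v-w\|\le\delta^2/8$. Hence
$$|\hat w-w|^2=|\hat w-v|^2-|w-v|^2+2\langle v-w,\hat w-w\rangle\le\delta^2/2+4\|v-w\|\le\delta^2.\qquad■$$

Cutting along the guessed directions may enlarge the conditional covariance in other directions. We control this by a potential of the covariance matrix, in the spirit of stochastic localization [26].

A cut of $Q$ by a hyperplane is *balanced* if both parts $Q_\pm$ have conditional probabilities $\theta_\pm\in[1/3,2/3]$. Put
$$\Delta_Q:=A_Q-\theta_+A_{Q_+}-\theta_-A_{Q_-}.$$

**Lemma 4.5:** *There is a universal $K\ge1$ such that every balanced cut with normal $u$ satisfies*
$$\Delta_Q\succeq0,\qquad u^T\Delta_Qu\ge\tfrac1{50}\,u^TA_Qu,\qquad\sum_\pm\theta_\pm\log\frac{\det A_Q}{\det A_{Q_\pm}}\le K .$$

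**Proof:** We may assume that $\mu_Q$ is isotropic and $|u|=1$. If $b_\pm$ are the barycentres of the parts, then
$$\Delta_Q=\theta_+\theta_-(b_+-b_-)(b_+-b_-)^T .$$
This matrix has rank one and lies between $0$ and $I$, so $\operatorname{tr}\Delta_Q\le1$.

We have $\mu_{Q_\pm}\le3\mu_Q$. By (F4), the marginals of $\mu_{Q_\pm}$ in unit directions have densities at most $3$. Their variances are therefore at least $1/108$, that is, $A_{Q_\pm}\succeq I/108$. For the same reason, each $b_\pm$ has distance at least $1/6$ from the cutting hyperplane. Hence $u^T\Delta_Qu\ge\frac29\cdot\frac19\ge\frac1{50}$.

The domination also gives
$$\Big|\int h\,d\mu_{Q_\pm}-\int h\,d\mu_Q\Big|^2\le3\operatorname{Var}_{\mu_Q}h .$$
For linear $h$ this shows $|b_\pm|^2\le3$. For $h(z)=z^TLz$, with $L$ symmetric and $\|L\|_{HS}=1$, the variance is at most $4\kappa$ by (F1). Thus $\|A_{Q_\pm}-I\|_{HS}\le\sqrt{12\kappa}+3$.

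Finally, $-\log a\le(1-a)+108(1-a)^2$ for $a\ge1/108$. Summing over eigenvalues gives
$$-\sum_\pm\theta_\pm\log\det A_{Q_\pm}\le1+108\big(\sqrt{12\kappa}+3\big)^2=:K.\qquad■$$

**Algorithm 4.1 (Random partition):** *Given $\delta$, take $N$ from Lemma 4.3 and put $H=\lceil200N/\delta^4\rceil$. Use fresh samples for every estimate.*

1. *Compute an empirical covariance $\hat A$ of $\mu$. Change coordinates so that $\hat A=I/2$.*
2. *Generate independent vectors $\hat w_1,\dots,\hat w_N$ as in Lemma 4.4, and set*
$$M=\frac1{200K}I+\frac1{\delta^2}\sum_j\hat w_j\hat w_j^T .$$
3. *Starting from $\mathbb R^m$, treat cells $Q$ recursively. A cell becomes a leaf if it has depth $H$, or if its empirical covariance satisfies $\hat A_Q\preceq M^{-1}$. Otherwise choose $u$ with $u^T\hat A_Qu>u^TM^{-1}u$, and cut $Q$ at the empirical median of $\langle u,\cdot\rangle$.*
4. *Return the partition $\mathcal Q$ formed by the leaves.*

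Call the estimates *accurate* if all cuts are balanced and $A_Q/2\preceq\hat A_Q\preceq2A_Q$ holds throughout, including in step 1. An isotropic log-concave vector satisfies $\mathbb E|\zeta|^4\le Cm^2$ by (F1). By Chebyshev's inequality, $Cm^2/\gamma$ samples from a cell therefore give accurate estimates with probability $1-\gamma$.

There are fewer than $2^{H+1}$ cells. As long as the cuts are balanced, each has mass at least $3^{-H}$ and can be sampled by rejection. Thus a budget of $C^Hm^2$ samples makes step 1 accurate with probability at least $1/2$. It does the same for step 3, conditionally on steps 1 and 2. If the budget is exhausted, we return the trivial partition.

Each minimization in step 2 takes $C/\delta^2$ Frank–Wolfe iterations [27], since $B^*$ has Euclidean diameter at most $4$. Linear maximization over $B^*$ amounts to computing a subgradient of the norm. The test in step 3, and a vector $u$ if it fails, are provided by symmetric Gaussian elimination.

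Let $f_{\mathcal Q}$ denote the function that equals $\int f\,d\mu_Q$ on each $Q\in\mathcal Q$.

**Theorem 4.6:** *Let $\mu$ have a log-concave density whose support has $\|\cdot\|$-diameter at most one. For $\eta\in(0,1)$ put $\delta=\eta/C$ and $d=\lceil\exp(C\eta^{-7})\rceil$, with suitable constants. Algorithm 4.1 uses at most $2^dm^C$ operations and returns at most $2^d$ polyhedra. For every fixed 1-Lipschitz function $f$, with probability at least $(2m)^{-d}$,*
$$\int|f-f_{\mathcal Q}|\,d\mu\le\eta. \tag{13}$$

**Proof:** The bounds on size and time follow from the preceding discussion. Fix $F$ and $w_1,\dots,w_N$ from Lemma 4.3. If step 1 is accurate, then $I/4\preceq A\preceq I$ in the new coordinates. By Lemma 4.4, with probability at least
$$\tfrac14(2m)^{-CN/\delta^4}\ge(2m)^{-d},$$
all estimates are accurate and $|\hat w_j-w_j|\le\delta$ for every $j$. We prove (13) on this event.

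Let $\nu=\sum_{Q\text{ cut}}\mu(Q)$ be the mean depth of the leaves. Telescoping gives
$$\Delta:=\sum_{Q\text{ cut}}\mu(Q)\Delta_Q=A-\sum_{Q\in\mathcal Q}\mu(Q)A_Q,\qquad0\preceq\Delta\preceq A .$$
At every cut we have $u^TA_Qu\ge\frac12u^TM^{-1}u$. Lemma 4.5 therefore yields
$$\operatorname{tr}(M\Delta_Q)\ge\frac{u^T\Delta_Qu}{u^TM^{-1}u}\ge\frac1{100}.$$
On the other hand, use $A\preceq I$, the inequality $1-a\le-\log a$, and the determinant bound of Lemma 4.5. They give
$$\operatorname{tr}\Delta\le\operatorname{tr}(A^{-1}\Delta)=\sum_{Q\in\mathcal Q}\mu(Q)\operatorname{tr}(I-A^{-1}A_Q)\le\sum_{Q\in\mathcal Q}\mu(Q)\log\frac{\det A}{\det A_Q}\le K\nu .$$
Also $\hat w_j^T\Delta\hat w_j\le1$ by (4). Altogether,
$$\frac\nu{100}\le\operatorname{tr}(M\Delta)\le\frac\nu{200}+\frac N{\delta^2}.$$
Thus $\nu\le200N/\delta^2$, and the leaves of depth $H$ have total mass at most $\delta^2$.

On every other leaf, $A_Q\preceq2M^{-1}$. The definition of $M$ gives $M^{-1}\preceq200K\,I$ and $\hat w_j^TM^{-1}\hat w_j\le\delta^2$. Outside the exceptional set in (10), $\nabla F(z)$ has Euclidean distance at most $3\delta$ from some $\hat w_j$. It follows that
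$$\nabla F(z)^TA_Q\nabla F(z)\le C\delta^2\qquad(z\in Q\in\mathcal Q),$$
except on a set of measure $2\delta^2$. On that set the left-hand side is at most one, by (4).

Applying (F1) in each leaf gives $\int(F-F_{\mathcal Q})^2d\mu\le C\delta^2$. Since $|F-f|\le\delta$, we obtain $\int|f-f_{\mathcal Q}|\,d\mu\le C\delta\le\eta$. ■

## 5. The approximation scheme

We return to problem (1). Let $R$ be the least positive integer with $2^{-R/2}\le\varepsilon\alpha/(400R)$, so that $R\le C\log(2/(\varepsilon\alpha))$. Put
$$t=\frac\varepsilon{10R},\qquad\beta=\frac{\alpha t}{40},\qquad\eta=\beta t,\qquad\bar g=\frac g{2R}.$$
Let $\mu$ be the distribution of $\xi$ conditioned on $\|\xi\|\le R$. By (F3), the probabilities of any event under $\mu$ and under the law of $\xi$ differ by at most $\beta$.

For the norm $\|\cdot\|/(2R)$, the support of $\mu$ has diameter at most one and every $\bar g(x,\cdot)$ is 1-Lipschitz. The affine hull of the support is almost surely spanned by $m+1$ samples, and $\mu$ has a density on it. We apply Section 4 in this affine space. If it is a single point, the trivial partition suffices.

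**Algorithm 5.1 (Global solution):** *Let $d$ correspond to $\eta$ in Theorem 4.6.*

1. *Run Algorithm 4.1 independently $3(2m)^d$ times.*
2. *Draw $T=\lceil C\eta^{-2}n\log(\Lambda/t)\rceil$ fresh samples from $\mu$, with empirical distribution $\hat\mu$.*
3. *For each partition, and each union $S$ of its cells with $\hat\mu(S)\ge p+7\beta$, apply $Cn^2\log(\Lambda/\eta)$ steps of the ellipsoid method to the convex program*
$$\text{maximize } c^Tx\quad\text{subject to}\quad x\in X,\quad\int_S\big(\bar g(x,z)+2t\big)_-\,d\hat\mu(z)\le3\eta. \tag{14}$$
4. *Return the best feasible point found in any of these programs.*

We can now state the main result.

**Theorem 5.1:** *Let (1) be feasible and satisfy (A1) and (A2), with $p\in[1/2,1)$ and $\varepsilon\in(0,1)$. With probability at least $0.9$, Algorithm 5.1 returns an $\varepsilon$-solution. Its expected number of operations and oracle calls is at most*
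$$2^{2^D}(2m)^D(n\log2\Lambda)^C,\qquad D=\exp\!\big(C\,[\varepsilon(1-p)]^{-15}\big).$$
*In particular, it runs in polynomial time for fixed $\varepsilon$ and $p$.*

**Proof:** *1) Feasibility.* We use the usual net argument of sample approximation [11]. The set $X$ has a $(t/\Lambda)$-net with at most $(3\Lambda^2/t)^n$ points. By Hoeffding's inequality, with probability at least $0.99$ every net point $x'$ satisfies
$$\mu\big(\bar g(x',\cdot)\ge-4t\big)\ge\hat\mu\big(\bar g(x',\cdot)\ge-4t\big)-\beta .$$
Let $x$ be feasible for one of the programs (14). Markov's inequality gives
$$\hat\mu\big(\bar g(x,\cdot)\ge-3t\big)\ge\hat\mu(S)-3\eta/t\ge p+4\beta .$$
Passing to the nearest net point and back, we obtain $\mu(\bar g(x,\cdot)\ge-5t)\ge p+3\beta$. Since $10Rt=\varepsilon$, this implies $\mathbb P(g(x,\xi)\ge-\varepsilon)\ge p$.

*2) Optimality.* Let $x^*$ solve (1), and put $f=\bar g(x^*,\cdot)$. Then $\mu(f\ge0)\ge a:=p-\beta$, where $a\ge1/4$ and $\log(1/a)\ge\alpha$. By (5),
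$$\mu(f\ge-t)\ge a^{1-t}\ge a+ta\log(1/a)\ge p+9\beta . \tag{15}$$
This gain in probability pays for all approximation errors.

With probability at least $1-e^{-3}$, one of the partitions in step 1 satisfies (13). Fix such a partition, and let $S$ be the union of its cells on which $f_{\mathcal Q}\ge-2t$. Outside $S$, the inequality $f\ge-t$ implies $|f-f_{\mathcal Q}|>t$. On $S$ we have $(f+2t)_-\le|f-f_{\mathcal Q}|$. Hence (13) and (15) give
$$\mu(S)\ge p+8\beta,\qquad\int_S(f+2t)_-\,d\mu\le\eta .$$
The function $f$ is nonnegative somewhere on the support, so $f\ge-1$ there. The sample in step 2 is independent of $S$. By Hoeffding's inequality, with probability at least $0.99$,
$$\hat\mu(S)\ge p+7\beta,\qquad\int_S(f+2t)_-\,d\hat\mu\le2\eta .$$

Thus $S$ is examined in step 3. With $\vartheta=\eta/(2\Lambda^3)$, every point of $x^*+\vartheta(X-x^*)$ is feasible for (14) and has objective value at least $v^*-1/\Lambda$. This set contains a ball of radius $\vartheta/\Lambda$. Until the ellipsoid method finds a feasible point of value at least $v^*-1/\Lambda$, none of its cuts removes any part of this ball. Its volume estimate [28] shows that such a point is found within the prescribed number of steps.

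The total failure probability is at most $e^{-3}+0.02<0.1$.

*3) Running time.* At most $3(2m)^d2^{2^d}$ convex programs are treated, each in time polynomial in $T$, $m$, $n$ and $\log\Lambda$. Moreover,
$$\eta^{-7}\le CR^{14}\varepsilon^{-14}\alpha^{-7}\le C(\varepsilon\alpha)^{-15}.$$
The stated bound follows from Theorem 4.6 after enlarging the constants. ■

For the capacity problem, the objective error can be removed.

**Corollary 5.2:** *Fix $p\in[1/2,1)$ and $\varepsilon\in(0,1)$. Consider feasible instances of (2) on single-entry trees, with a log-concave demand $\xi\ge0$ given by samples. There is a randomized algorithm that returns, with probability at least $0.9$, a capacity extension $\hat x\ge0$ with*
$$\varphi_\varepsilon(\hat x)\ge p,\qquad c^T\hat x\ge\max\{c^Tx\mid x\ge0,\ \varphi_0(x)\ge p\}. \tag{16}$$
*Its expected number of samples and real operations is polynomial in the number of exits and in $\log(\max_e\phi_e/\min_e\phi_e)$.*

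**Proof:** Use Lemma 3.1, enlarging $\Lambda$ so that $\Lambda\ge8m^2/\varepsilon$. The oracles for $X$, $g$ and the norm are given by explicit formulae. Compute an $(\varepsilon/16)$-solution $x$ and put $\hat x=x+\Lambda^{-1}(1,\dots,1)^T$. This raises the objective by $1/\Lambda$ and changes $g$ by at most $m^2/(2\Lambda)\le\varepsilon/16$. Now apply (3). ■

## 6. Lower bounds

### 6.1. The degree of the running time

The exponential growth of $D$ in Theorem 5.1 is inherent in the general problem.

**Theorem 6.1:** *Let $p\in[1/2,1)$ and $0<\varepsilon\le10^{-5}(1-p)$. Consider a randomized oracle algorithm that finds an $\varepsilon$-solution with probability at least $1/2$ on every feasible instance satisfying (A1) and (A2). For infinitely many $m$, it needs in the worst case at least*
$$m^{\exp((1-p)/(C\varepsilon))}$$
*evaluations of $g$. This holds even if $\xi$ is uniform on $[0,1]^m$, the norm is $\|\cdot\|_\infty$, $n\le m$, and $\log\Lambda\le C(1/\varepsilon+\log m)$.*

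**Proof:** Put $r=\lfloor\alpha/(200\varepsilon)\rfloor\ge500$, $k=2^{r-3}$ and $a=1000$. Let $n\ge ak$ and $m=nr+1$. Write $z=(z_0,z^1,\dots,z^n)$ with $z^i\in\mathbb R^r$. Take $c=0$ and
$$X=\Big\{x\in[0,1]^n\ \Big|\ 1\le\sum_ix_i\le k\Big\}.$$
Define
$$b_i(z)=\exp\Big(-10r\min\big\{\tfrac12,\operatorname{dist}_\infty(z^i,[0,\tfrac12]^r)\big\}\Big),\qquad g^0(x,z)=\frac1{10r}\log\sum_ix_ib_i(z).$$
The function $g^0$ is concave in $x$, 1-Lipschitz in $z$, and at least $-1/2$.

The variables $b_i(\xi)\in[0,1]$ are independent, and each equals one with probability $2^{-r}$. The distance in their definition is at most $s$ with probability at most $2^{-r}e^{2rs}$. Hence
$$\mathbb Eb_i\le2^{-r}\int_0^\infty10r\,e^{-8rs}\,ds=\frac5{32k}. \tag{17}$$

Let $\chi(z_0)$ equal $0$ for $z_0\le1.05\alpha$, equal $1/2$ for $z_0\ge1.1\alpha$, and be linear in between. For a hidden set $\mathcal J\subset\{1,\dots,n\}$ put
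$$\gamma_{\mathcal J}(x)=\frac1k\max\Big\{\sum_{i\in S}x_i\ \Big|\ \#S\le ak,\ \#(S\cap\mathcal J)\le k/a\Big\},$$
$$g_{\mathcal J}(x,z)=\frac\alpha{11}\min\Big\{g^0(x,z)+\chi(z_0),\ \frac1a-\gamma_{\mathcal J}(x)\Big\}.$$
Assumptions (A1) and (A2) hold with $\log\Lambda\le C(r+\log n)$.

Let $\#\mathcal J=k$. The indicator vector of $\mathcal J$ has $\gamma_{\mathcal J}\le1/a$. It violates the random inequality only if $z_0<1.1\alpha$ and $b_i<1$ for all $i\in\mathcal J$. This has probability at most $1.1\alpha e^{-1/8}<\alpha$, so the instance is feasible.

Let $S(x)$ index the $ak$ largest coordinates of $x$, with a fixed rule for ties. Say that $x$ *hits* $\mathcal J$ if $\#(S(x)\cap\mathcal J)>k/a$. We claim that every $\varepsilon$-solution hits $\mathcal J$.

Suppose that an $\varepsilon$-solution $x$ does not. Note that
$$11\varepsilon/\alpha\le\min\{1/a,\ (\log2)/(10r)\}.$$
The deterministic part of $g_{\mathcal J}$ then gives $\sum_{i\in S(x)}x_i\le2k/a$. By (17) and Markov's inequality,
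$$\mathbb P\Big(\sum_{i\in S(x)}x_ib_i\ge\tfrac18\Big)\le\frac3a .$$
Outside $S(x)$ we have $x_i\le1/a$. The sum of $x_ib_i$ over these indices has mean at most $5/32$ and variance at most $5/(32a)$. By Chebyshev's inequality, it reaches $3/8$ with probability at most $4/a$. Therefore $\sum_ix_ib_i<1/2$ with probability at least $0.99$, and
$$\mathbb P\big(g_{\mathcal J}(x,\xi)<-\varepsilon\big)\ge0.99\cdot1.05\,\alpha>\alpha .$$
This contradiction proves the claim.

If $x$ does not hit $\mathcal J$, then $S(x)$ attains the maximum in both $\gamma_{\mathcal J}(x)$ and $\gamma_\emptyset(x)$. The oracles for $g_{\mathcal J}$ and $g_\emptyset$ can then return the same value and supergradient, whatever $z$ is. For a uniformly random $k$-set $\mathcal J$, a fixed $x$ hits $\mathcal J$ with probability at most $2^k(ak/n)^{k/a}$.

Suppose the algorithm uses at most $T$ evaluations. Its runs on $g_{\mathcal J}$ and $g_\emptyset$ agree until the first hit, and the latter run is independent of $\mathcal J$. Success requires that a query or the output hits $\mathcal J$. Hence
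$$\tfrac12\le(T+1)\,2^k(ak/n)^{k/a}. \tag{18}$$
For large $n$ this gives $T\ge m^{k/(2a)}$, and $k/(2a)\ge2^{r/2}\ge\exp(\alpha/(C\varepsilon))$. ■

The same construction shows that log-concavity cannot be dropped from Theorem 5.1. Replace the blocks by independent variables $z_i\in\{0,1\}$ of mean $1/(8k)$, let $b_i$ be $z_i$ clipped to $[0,1]$, and use
$$g^0(x,z)=\tfrac12\Big(\max\Big\{\sum_iy_ib_i\ \Big|\ 0\le y\le x,\ \sum_iy_i\le1\Big\}-1\Big).$$
For binary $z_i$, the maximum equals $\min\{1,\sum_ix_ib_i\}$. With $\varepsilon=10^{-5}\alpha$, the proof of (18) now applies to every $k\ge2$. Taking $k=\lfloor n/(a4^a)\rfloor$ gives $T+1\ge2^{k-1}$, which is exponential in the dimension.

### 6.2. Hardness of the capacity problem

The next result refers to the Turing model with explicitly given rational data.

**Theorem 6.2:** *Fix a rational $p\in[1/2,1)$. Problem (2) is NP-hard. Unless NP ⊆ BPP, no randomized algorithm achieves (16) with probability at least $0.9$ in time polynomial in the input size and $1/\varepsilon$. Both statements hold for trees of depth two and Gaussian demand with covariance of rank one, truncated to a box $[0,L]$.*

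**Proof:** We reduce from CLIQUE. Consider a graph with edges $1,\dots,n$, a target size $s\ge2$, and $k=\binom s2$. We may assume that there are at least $s$ vertices and $k$ edges. A clique of size $s$ exists if and only if some $k$ edges have at most $s$ endpoints altogether.

Let $M=16(s+1)$. To edge $i$ assign a set $E_i$ consisting of its two endpoints and $M$ private elements. Number all vertices and private elements by $j=1,\dots,N$. Put
$$b=Mk+s,\qquad\omega=\frac\alpha{20N},\qquad t_0=\alpha-2\omega b-\frac\omega8,\qquad t_j=\frac35+2\omega j,\qquad\Gamma=2M+6 .$$
We have $\omega^2<t_0\le1/2$. The intervals $[0,t_0)$ and $(t_j-\omega,t_j+\omega)$, $j\ge1$, are pairwise disjoint subsets of $[0,1]$.

Let $t$ have the distribution $\mathcal N(0,4/\omega)$ truncated to $[0,1]$. Its density is at least $1-\omega/8$. Hence probabilities differ from Lebesgue measure by at most $\omega/8$.

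The network is given by the following table, where $i=1,\dots,n$ and $j\in E_i$.

| Node | Parent | $\phi$ of incoming pipe | Demand | $(p^{\min})^2$ | $(p^{\max})^2$ |
|---|---|---|---|---|---|
| $0$ | – | – | – | $1$ | $9$ |
| $u$ | $0$ | $1$ | $t$ | $1$ | $4$ |
| $w$ | $0$ | $1$ | $1$ | $3+t_0^2$ | $9$ |
| $i$ | $0$ | $\Gamma^{-2}$ | $\Gamma-t-\sum_{j\in E_i}(t+t_j)$ | $1$ | $9$ |
| $(i,0)$ | $i$ | $1$ | $t$ | $3-\omega^2/2$ | $9$ |
| $(i,j)$ | $i$ | $1/2$ | $t+t_j$ | $3-t_j^2$ | $9$ |

The demand is a rank-one Gaussian vector truncated to the box with $L_u=1$ and all other limits equal to $\Gamma$. Let $c$ be one at the nodes $1,\dots,n$ and zero elsewhere. Decreasing a capacity preserves feasibility, so we may set all other components of $x$ to zero.

Put $\sigma_i=(1+x_i/\Gamma)^2-1$. The upper bound at $u$, paired with the lower bounds at $w$, $(i,0)$ and $(i,j)$, gives the inequalities
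$$t^2-t_0^2\ge0,\qquad\tfrac12\omega^2-\sigma_i\ge0,\qquad\tfrac12(t-t_j)^2-\sigma_i\ge0. \tag{19}$$
All remaining inequalities hold whenever every $\sigma_i\le1$. Set
$$v_0=\tfrac14\Gamma k\omega^2(1-\omega^2),\qquad\varepsilon=\omega^4/9 .$$

Suppose that a clique exists. Take $\sigma_i=\omega^2/2$ on its edges and $\sigma_i=0$ elsewhere. Then (19) fails on a set of length $t_0+2\omega b=\alpha-\omega/8$. Thus $\varphi_0(x)\ge p$, and
$$c^Tx=\Gamma k\big(\sqrt{1+\omega^2/2}-1\big)\ge v_0 .$$

Conversely, suppose that $\varphi_\varepsilon(x)\ge p$ and $c^Tx\ge v_0$. The tolerance in (19) is $\omega^4$. By the second inequality in (19),
$$r_i:=\omega^{-1}\sqrt{2(\sigma_i-\omega^4)_+}\in[0,1].$$
Since $x_i/\Gamma\le\sigma_i/2\le\omega^2r_i^2/4+\omega^4/2$, we obtain
$$\sum_ir_i\ge\sum_ir_i^2\ge k-3n\omega^2\ge k-\frac1{4M}. \tag{20}$$
The relaxed inequalities fail for $t<t_0-\omega^2$. They also fail whenever $|t-t_j|<\omega r_i$ with $j\in E_i$. The failure set has length at most $\alpha+\omega/8$, so
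$$M\sum_ir_i+\sum_v\max_{i\ni v}r_i\le Mk+s+\tfrac14, \tag{21}$$
where $v$ runs over the vertices of the graph and an empty maximum is zero.

Combining (20) and (21) gives
$$\sum_v\max_{i\ni v}r_i\le s+\tfrac12,\qquad\sum_ir_i(1-r_i)\le\frac{s+1}M=\frac1{16}.$$
Round each $r_i$ to the nearest integer. The total change is at most $1/8$. By (20), at least $k$ edges are rounded to one. They have at most $s+\frac12+\frac14$, hence at most $s$, endpoints. Thus a clique exists.

Since $x=0$ is always feasible, comparing either the optimal value of (2) or the value of a point satisfying (16) with $v_0$ decides CLIQUE. The size of the instance and $1/\varepsilon$ are polynomial in the size of the graph. ■

## Conclusion

Under assumptions (A1) and (A2), probabilistic programs can be solved globally in randomized polynomial time for every fixed tolerance and every fixed level $p\in[1/2,1)$. No convexity in the random argument is needed. In the oracle model, log-concavity cannot be dropped, and the logarithm of the best possible degree lies between constant multiples of $\varepsilon^{-1}$ and $\varepsilon^{-15}$ for small $\varepsilon$. For single-entry gas trees with log-concave demand, capacity maximization admits an approximation scheme with pressure tolerance, but no fully polynomial one unless NP ⊆ BPP. Meshed networks and entry capacities are not covered, because their constraints need not be concave in the decision.
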